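# Malicious misclassification in the presence of random attribute noise

Claude

*Autonomous unpublished manuscript*

*Keywords:* PAC learning; Attribute noise; Malicious misclassification; Massart noise; $k$DNF

## 1. Introduction

Data with unreliable labels often have unreliable attributes too. Sloan [15] compared four types of noise in the PAC model [16], taking them one at a time. We ask what happens when two of them occur together. How much malicious misclassification, now usually called Massart noise, can a learner tolerate when the attributes are also flipped at random?

Neither type alone prevents the learning of $k$DNF. Random attribute noise can be tolerated at any known rate below $1/2$ [14], and for monomials the rate need not be known [9]. Polynomially many examples overcome random misclassification at any rate below $1/2$ [1], and Sloan showed that the same is true of malicious misclassification. The closest work to ours is by Decatur and Gennaro [7], who learn $k$DNF from attribute noise and *random* misclassification together. (See also [3], and see [6] for a different mixture.) We know of no earlier bounds for the malicious case. A direct adaptation of [14] tolerates a misclassification rate of order $\varepsilon/n^k$, where $\varepsilon$ is the accuracy and $n$ is the number of attributes.

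We show that attribute noise of any constant rate makes malicious misclassification far more harmful than random misclassification. Up to powers of $\log n$, the optimal rate of malicious misclassification for $k$DNF is as follows.

| Attribute noise | Optimal rate |
|---|---|
| None [15] | $1/2$ |
| Rate given exactly | $\varepsilon\, n^{-k/2}$ |
| Only a bound on the rate given | $\varepsilon^k\, n^{-k(k+1)/2}$ |

Our negative results hold for every algorithm with polynomial sample size, whatever its running time and hypothesis class. The matching algorithms run in polynomial time and output a $k$DNF. For monomials with a known attribute rate we also determine the logarithmic factor: the optimal rate has order $\varepsilon(\log n)^{3/2}/\sqrt n$.

## 2. Definitions and notation

### 2.1. Concepts

The domain is $\{0,1\}^n$, with an unknown distribution $P$ and an unknown target concept $c$. The *error* of a hypothesis $h$ is $P(h\ne c)$, measured on noiseless instances.

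A *term* is a conjunction of literals on distinct variables. We treat it both as a set of literals and as a product of factors $x_i$ and $1-x_i$, so it can be evaluated at real points. A $k$DNF is a disjunction of terms with at most $k$ literals. We assume $n\ge k$. Every $k$DNF can then be written with *$k$-terms*, which have exactly $k$ literals. There are at most $M=(2n)^k$ of these. The disjunction of a set $V$ of terms is written $h_V$. Complementing the labels turns monomials into 1DNF.

### 2.2. Noise

The oracle $\mathrm{MMC}_\eta$ of [15] draws $x$ from $P$. With probability $1-\eta$ it labels $x$ correctly, and otherwise an adversary chooses the label. The adversary knows $x$, $c$, $P$ and everything that has happened so far.

**Definition 1.** The oracle $\mathrm{MIX}_{\eta,\nu}$ obtains $(x,y)$ from $\mathrm{MMC}_\eta$. It then flips each bit of $x$ independently with probability $\nu$, producing a *$\nu$-noisy copy* $\tilde x$, and returns $(\tilde x,y)$.

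Conditioned on the history before a call, $x$ has distribution $P$ and

$$\Pr[y\ne c(x)\mid x]\le\eta. \tag{1}$$

Conversely, $\mathrm{MMC}_\eta$ can produce any distribution of $(x,y)$ that has marginal $P$ and satisfies (1).

Throughout, $k\ge1$ and $0<\nu_b<1/2$ are fixed, and all constants may depend on them.

**Definition 2.** An algorithm *tolerates rate $\eta$* if, for every $P$ and every $k$DNF $c$, given $n,\varepsilon,\delta,\eta$ and access to $\mathrm{MIX}_{\eta,\nu}$, it outputs a hypothesis of error at most $\varepsilon$ with probability at least $1-\delta$. The attribute rate is *known* if this is required only for $\nu=\nu_b$. It is *unknown* if this is required for every $\nu\le\nu_b$.

### 2.3. Measures

For a signed measure $\mu$ on a cube, $\|\mu\|$ is the sum of the absolute values of its masses, and $\mathcal N_\nu\mu$ is the result of flipping each bit with probability $\nu$. Note that

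$$\mathcal N_\nu\mathcal N_\zeta=\mathcal N_{\nu+\zeta(1-2\nu)}.$$

Inequalities between measures are pointwise. On a block of variables, $U_0$ is the unit mass at the zero string, $U_1$ is uniform on the strings of weight one, and $B_p$ sets each bit to 1 independently with probability $p$. We put $\sigma=\sqrt{\nu(1-\nu)}/(1-2\nu)$.

## 3. Negative results

In this section $\delta=1/4$, and $a$ and $A$ are positive constants, sufficiently small and sufficiently large respectively.

**Theorem 3.** *Let $\varepsilon\le a$, and let $d$ be a positive integer with $d^3\le an$. An algorithm that tolerates a rate*
$$\eta\ge A\,\varepsilon\,(d^3/n)^{k/2}$$
*needs $\Omega(2^d)$ examples, even if the attribute rate is known.*

We use an approximate form of the method of induced distributions [11]. Suppose that no hypothesis has error at most $\varepsilon$ in both of two situations, and that the distributions of one observed example differ by $\Delta$ in norm. Samples of size $m$ then have variation distance at most $m\Delta/2$, so a learner needs $m\ge1/\Delta$.

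Write $\mu\approx\mu'$ if $\|\mathcal N_\nu(\mu-\mu')\|=O(2^{-d})$. This relation is preserved by mixtures, and by products of a bounded number of distributions.

The following lemma is proved by matching moments. Arguments of this kind give the exponent $1/3$ in population recovery [5,13] and are also used for one-sided contamination [4].

**Lemma 4.** *For $0<\nu<1/2$ there is an $A_0$ with the following property. If $r\ge1$ and $s\ge A_0r^2d^3$, then there are distributions $X,Y$ on $\{0,1\}^s$ with $X(0)=0$, $Y(0)\ge1-1/r$ and $X\approx Y$.*

**Proof.** For $1\le j\le d$ let
$$\alpha_j=\frac{2(-1)^{j+1}}{j^2}\binom{2d}{d+j}\Big/\binom{2d}{d}.$$
Then $\sum_j|\alpha_j|\le\pi^2/3$. The sum $\sum_{j=-d}^d(-1)^j\binom{2d}{d+j}g(j)$ vanishes for every polynomial $g$ of degree less than $2d$. Hence $\sum_j\alpha_jj^{2l}$ equals 1 for $l=1$ and equals 0 for $2\le l\le d$.

Put $\lambda=\min(1,\sigma/7)/\sqrt{sd^3}$. For large $A_0$ we have $\lambda d^2\le1$ and $s\lambda\ge14r$. Define
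$$H=\frac1{s\lambda}\sum_j\alpha_j(B_{\lambda j^2}-U_0),\qquad \mu=U_1-U_0-H.$$
Then $\|H\|\le1/(2r)$, and $\mu$ has total mass zero.

We compute densities relative to $B_\nu$. Let $e_l$ be the $l$th elementary symmetric polynomial in the variables $(\tilde x_i-\nu)/\sqrt{\nu(1-\nu)}$. The $e_l$ are orthogonal in $L^2(B_\nu)$ and have squared norms $\binom sl$. The density of $\mathcal N_\nu B_p$ is $\sum_l(p/\sigma)^le_l$, and that of $\mathcal N_\nu U_1$ is $1+e_1/(s\sigma)$. All terms with $l\le d$ therefore cancel in $\mathcal N_\nu\mu$. By the Cauchy–Schwarz inequality and $\binom sl\le(es/l)^l$,
$$(s\lambda)^2\|\mathcal N_\nu\mu\|^2\le11\sum_{l>d}\binom sl\Big(\frac{\lambda d^2}{\sigma}\Big)^{2l}\le11\sum_{l>d}\Big(\frac e{49}\Big)^l\le16^{-d}.$$

Let $X$ and $Y$ be the positive and negative parts of $\mu$, each divided by their common mass. Since $\mu(0)\le-1/2$, that mass is at least $1/2$ and $X(0)=0$. Away from zero, the negative part has mass at most $\|H\|$. The lemma follows. $\square$

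**Proof of Theorem 3.** Take $2k$ blocks of $s=\lfloor n/(2k)\rfloor$ variables, and fix any remaining variables to 0. Write an instance as $(x,x')$, with $k$ blocks in each half. Let $f$ be the $k$DNF stating that each of $k$ blocks contains a 1. The two targets are $c_1=f(x)$ and $c_2=f(x')$.

Apply Lemma 4 with $r=\sqrt{s/(A_0d^3)}\ge2$, and put $X_*=X^{\otimes k}$ and $Y_*=Y^{\otimes k}$. Then $X_*\approx Y_*$, and $X_*$ is supported on $f=1$. The restriction $Y_+$ of $Y_*$ to $f=1$ has mass at most $r^{-k}$. By the assumption on $\eta$, the measure
$$(3\varepsilon/\eta)\,(X_*\otimes Y_++Y_+\otimes X_*)$$
has mass at most $1/2$. Enlarge it to a measure $G$ of mass $1-6\varepsilon$ by adding mass at the point where all blocks are all ones. Both targets equal 1 on the support of $G$. Before attribute noise, the examples are distributed as follows.

| Target | Label 0 | Label 1 |
|---|---|---|
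| $c_1$ | $3\varepsilon\,Y_*\otimes X_*$ | $3\varepsilon\,X_*\otimes Y_*+G$ |
| $c_2$ | $3\varepsilon\,X_*\otimes Y_*$ | $3\varepsilon\,Y_*\otimes X_*+G$ |

In the first row the mislabeled part is $3\varepsilon\,Y_+\otimes X_*\le\eta G$, so (1) holds. The second row is symmetric.

The rows have the same marginal $P$, and $P(c_1\ne c_2)=6\varepsilon(1-\|Y_+\|)\ge3\varepsilon$. Thus no hypothesis has error at most $\varepsilon$ for both. After attribute noise the rows differ by $O(2^{-d})$. $\square$

When the attribute rate is unknown, a small excess $\zeta$ in that rate can be mistaken for part of $P$. We will see that an excess of about $\varepsilon n^{-(k+1)/2}$ already changes which hypotheses are accurate. Yet it may turn a negative instance into a positive one with probability only about $\zeta^k$, so very little misclassification conceals it.

**Theorem 5.** *Let $\varepsilon$ and $d$ be as in Theorem 3. An algorithm that tolerates a rate*
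$$\eta\ge A\,\varepsilon^k\,(d^3/n)^{k(k+1)/2}$$
*with unknown attribute rate needs $\Omega(2^d)$ examples.*

**Proof.** Let $\nu=\nu_b/2$, and define $s$ and $r$ as in the preceding proof. Set aside $k$ small blocks of $t=\lceil64A_0d^3\rceil$ variables. Divide the other variables into $k$ large blocks, the first $k-1$ of size $s$ and the last of size at least $s$. Write an instance as $(x,z)$, with $x$ on the large blocks and $z$ on the small ones. As before, $f$ states that each of $k$ blocks contains a 1. Put
$$w=12\varepsilon,\qquad \zeta=\frac{4w}{s\,r^{k-1}}.$$
For small $a$ we have $w\le2^{-k-1}$, $n\zeta\le1/2$ and $\zeta\le\nu_b/2$. In particular, $\mathcal N_\zeta$ flips no bit with probability at least $1/2$, and flips just one specified bit with probability at least $\zeta/2$.

*The large blocks.* Take $X,Y$ from Lemma 4 for $s$ and $r$. On the first $k-1$ blocks let $X_*=X^{\otimes(k-1)}$ and $Y_*=Y^{\otimes(k-1)}$. Write $Y_*=Y_++Y_-$, where $Y_+$ is the part on which all these blocks are nonzero. (For $k=1$, $Y_+$ is the unit mass on the empty string.) The measure
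$$2w\,Y_-\otimes U_1+\frac{2w}{s\zeta}\,Y_+\otimes U_0$$
has mass at most $2w+1/2\le1$. Complete it to a distribution $G_1$ by adding mass at zero. Then $G_1$ is supported on $f=0$, and $\mathcal N_\zeta G_1\ge w\,Y_*\otimes U_1$. Hence
$$G_2=\mathcal N_\zeta G_1+w\,(X_*-Y_*)\otimes U_1$$
is a distribution. It satisfies $G_2\approx\mathcal N_\zeta G_1$ and $G_2\ge wD$, where $D=X_*\otimes U_1$ is a distribution supported on $f=1$.

*The small blocks.* Now take $X,Y$ from Lemma 4 on $t$ variables, with $Y(0)\ge7/8$. Let a prime denote restriction to nonzero strings. Given a distribution $\Phi$ on one small block, put
$$\Psi=4Y'+(1-4\|Y'\|)\Phi,\qquad \Psi^\circ=\mathcal N_\zeta\Psi+\theta(X-Y),$$
where $\theta=(\mathcal N_\zeta\Psi)(0)/Y(0)\le2$. Then $\Psi^\circ(0)=0$, and away from zero $\Psi^\circ\ge\Psi'/2-2Y'\ge\Phi'/4$. So $\Psi^\circ$ is a distribution, and $\Psi^\circ\approx\mathcal N_\zeta\Psi$.

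Let $\Psi_1$ come from $\Phi=U_0$, and let $\Psi_2$ come from $\Phi=B_\zeta'/\|B_\zeta'\|$. Since $\|B'_\zeta\|\le t\zeta$,
$$\Psi_1(0)\ge\tfrac12,\qquad\Psi_2(0)=0,\qquad B_\zeta'\le4t\zeta\,\Psi_2^\circ. \tag{2}$$

*The two situations.* In the first, the target is $c_1=f(x)\vee[z\ne0]$ and the attribute rate is $\nu+\zeta(1-2\nu)\le\nu_b$. In the second, the target is $c_2=f(z)$ and the attribute rate is $\nu$. Both targets are $k$DNFs. Before attribute noise, the examples are distributed as follows.

| Target | Label 0 | Label 1 |
|---|---|---|
| $c_1$ | $\frac12G_1\otimes U_0^{\otimes k}$ | $\frac14D\otimes\Psi_1^{\otimes k}+\frac14G_1\otimes\Psi_2^{\otimes k}$ |
| $c_2$ | $\frac12G_2\otimes B_\zeta^{\otimes k}$ | $\frac14(\mathcal N_\zeta D)\otimes(\Psi_1^\circ)^{\otimes k}+\frac14G_2\otimes(\Psi_2^\circ)^{\otimes k}$ |

Every label in the first row is correct. In the second row the mislabeled part is $\frac12G_2\otimes(B_\zeta')^{\otimes k}$. By (2), this is at most $2(4t\zeta)^k$ times the measure with label 1. Since $t\zeta=O(\varepsilon(d^3/n)^{(k+1)/2})$, condition (1) holds.

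Applying $\mathcal N_\zeta$ to the first row gives the second row up to $\approx$. The observed distributions therefore differ by $O(2^{-d})$.

Finally, both marginals are at least $3\varepsilon\,D\otimes U_0^{\otimes k}$, and on the support of this measure $c_1=1$ and $c_2=0$. The two errors of any hypothesis thus sum to at least $3\varepsilon$. $\square$

## 4. Positive results

### 4.1. Known attribute rate

**Theorem 6.** *With known attribute rate, $k$DNF can be learned by $k$DNF in polynomial time while tolerating a rate $\eta=\Omega\big(\varepsilon/(n\log n)^{k/2}\big)$.*

Like the algorithms of [14,16], ours starts with all terms and deletes those that are true on too many negative examples. The difficulty is that one mislabeled instance may satisfy on the order of $n^k$ terms. We therefore weight the terms differently on each example, keeping the total weight of the true terms between 1 and about $n^{k/2}$. Condition (1) survives any reweighting of the instances, a fact also exploited in [8]. Here, however, the weights must be found without seeing the instance.

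A *scoring rule* for a set $V$ of $k$-terms is a randomized procedure that maps $\tilde x$ to real numbers $Z_T$, one for each $T\in V$. Let $z_T(x)$ be the expectation of $Z_T$ when the true instance is $x$. Put $\tau=\varepsilon/(100M)$ and $q=P(c=0)$. The learning algorithm is in Fig. 1.

> **Algorithm** Eliminate
>
> 1. Let $V$ be the set of all $k$-terms.
> 2. Draw $m$ fresh examples. For each $T\in V$, let $\Delta_T$ be the average of $(\mathbf 1[y=0]-\eta)Z_T$, using the scoring rule for $V$.
> 3. Delete every $T$ with $\Delta_T>2\tau$.
> 4. If a term was deleted, return to step 2. Otherwise output $h_V$.

*Fig. 1. Elimination with scores.*

**Lemma 7.** *Let $\eta\le1/2$. Suppose that for every $V$ and $x$ the scores have second moments at most $K$ and satisfy the following.*

*(a) If $T(x)=1$, then $z_T(x)\ge0$. If $T(x)=0$, then $z_T(x)\le\tau$ and $\eta z_T(x)\ge-\tau$.*

*(b) $h_V(x)-\beta\le\sum_{T\in V}z_T(x)\le W$, where $\beta\ge0$, $(q+\eta)\beta\le\varepsilon/10$ and $\eta W\le\varepsilon/10$.*

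*Then Eliminate, with $m=\lceil2M^2K/(\delta\tau^2)\rceil$, has error at most $\varepsilon$ with probability at least $1-\delta$.*

**Proof.** For one call to the oracle, let
$$\mu_T=\mathbb E\big[(\Pr[y=0\mid x]-\eta)\,z_T(x)\big]$$
be the expectation of its contribution to $\Delta_T$, conditioned on the history. The deviations from these expectations are martingale differences, and at most $2M^2$ averages are computed. By Chebyshev's inequality, with probability at least $1-\delta$ every $\Delta_T$ is within $\tau$ of the average of the corresponding $\mu_T$. Assume that this happens.

Let $T$ be a term of the target. The factor $\Pr[y=0\mid x]-\eta$ always lies in $[-\eta,1]$, and by (1) it is nonpositive when $T(x)=1$. So (a) gives $\mu_T\le\tau$, and $T$ is never deleted. Thus $h_V\ge c$ throughout.

By (b) and (1), every call satisfies
$$\sum_{T\in V}\mu_T\ge(1-\eta)P(h_V\ne c)-(q+\eta)\beta-\eta W.$$
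In the last round the average of the left side is at most $3M\tau$. Hence $P(h_V\ne c)\le2(0.03+0.2)\varepsilon<\varepsilon$. $\square$

To construct the scores we need a moment inequality.

**Lemma 8** (Bonami [2]). *Let $\xi_1,\dots,\xi_n$ be independent, with mean zero and $|\xi_j|\le b$. For $\kappa\ge2$, the $L^\kappa$ norm of $\sum_{|I|=i}a_I\prod_{j\in I}\xi_j$ is at most $(b\sqrt\kappa)^i(\sum_I a_I^2)^{1/2}$.*

The usual statement is for uniform random signs. The form above follows by Jensen's inequality, after rounding each $\xi_j/b$ independently to a sign with that mean.

Until the end of Section 4.2 we assume $\nu\ge1/4$. The learner can arrange this by flipping each bit once more with probability $1/4$, which replaces $\nu_b$ by another constant below $1/2$.

**Lemma 9.** *There is an $R=O(\sqrt{n\log(2n)})$, with $R\ge\sqrt n$, for which the following holds. Given $V$, a rate $\nu'\in[1/4,\nu_b]$ and a noisy instance, one can compute in randomized polynomial time weights $w_T\in[0,1]$ and scores $Z_T=O(1)$. Let $\bar w_T(x)$ be the expectation of $w_T$ when the input is a $\nu'$-noisy copy of $x$. On such an input $\mathbb EZ_T=4T(x)\bar w_T(x)$. Moreover, for every $x$ and every literal $\ell$,*
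$$\tfrac12h_V(x)\le\sum_{T\in V}T(x)\bar w_T(x)\le3R^k,\qquad\sum_{T\in V,\ T\ni\ell}T(x)\bar w_T(x)\le3R^{k-1}. \tag{3}$$

**Proof.** *Independent copies.* We first turn one noisy copy into $k+1$ independent, noisier copies. This uses the extremal property of randomized response known from differential privacy [10].

Fix a rational $\nu_*<1/2$ with $((1-\nu_*)/\nu_*)^{k+1}\le(1-\nu_b)/\nu_b$. Let $\Pi_v$ be the distribution of $k+1$ independent $\nu_*$-noisy copies of a bit $v$. On observing a bit $v$, draw from
$$\frac{(1-\nu')\Pi_v-\nu'\,\Pi_{1-v}}{1-2\nu'},$$
which is a distribution by the choice of $\nu_*$. If $v$ is a $\nu'$-noisy copy of $x_j$, the result has distribution exactly $\Pi_{x_j}$.

Do this for every coordinate, then subtract $\nu_*$ from each bit and divide by $1-2\nu_*$. We obtain vectors $\hat x^1,\dots,\hat x^{k+1}$. Given $x$, all their entries are independent, and $\hat x^l_j-x_j$ has mean zero and absolute value at most $b=1/(1-2\nu_*)$. Put $\kappa=\ln(2k^2M^2)$ and $R=30b\sqrt{\kappa n}$.

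*The weights.* Define the *load* of a term $J$, under the current weights, to be the polynomial
$$L_J=\sum_{T\in V,\ T\supseteq J}w_T\cdot(T\setminus J).$$
Thus $L_\emptyset(x)$ is the total weight of the terms true at $x$. Start with all $w_T=1$. In stage $l=1,\dots,k$, first compute $\hat L_J=L_J(\hat x^l)$ for all $J$ with $k-l$ literals. Then divide each $w_T$ by
$$\max\Big\{1,\ \max_{J\subseteq T,\ |J|=k-l}\hat L_J/R^l\Big\}.$$
After stage $k$, set $Z_T=4w_T\,T(\hat x^{k+1})$. Its expectation is as claimed, by independence.

As in the concentration inequality of Kim and Vu [12], the fluctuation of a polynomial is governed by its partial derivatives. The derivatives of a load are signed sums of loads of longer terms, which the earlier stages have made small. We show that, with probability at least $1-1/(2M)$, after every stage $l$,
$$L_J(x)\le2R^{k-|J|}\ \text{ whenever }|J|\ge k-l,\qquad\text{and}\qquad L_\emptyset(x)\ge h_V(x). \tag{4}$$
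Both statements hold for $l=0$.

*Accuracy of the estimates.* Condition on the first $l-1$ stages, and assume (4) for them. Let $|J|=k-l$, and expand $\hat L_J-L_J(x)$ as a multilinear polynomial in $\xi=\hat x^l-x$. It has no constant term. The coefficient of a product of $i$ variables is a signed sum of at most $2^i$ loads, at $x$, of terms with $|J|+i$ literals. Its absolute value is therefore at most $2^{i+1}R^{l-i}$.

There are at most $n^i$ such products. By Lemma 8, the part of degree $i$ has $L^\kappa$ norm at most $2R^l15^{-i}$. By Markov's inequality, its absolute value exceeds $e$ times this bound with probability at most $e^{-\kappa}$. Over all $l$, $J$ and $i$, these probabilities sum to at most $k^2Me^{-\kappa}=1/(2M)$. Outside these events,
$$|\hat L_J-L_J(x)|\le 2eR^l/14\le R^l/2.$$

*The induction step.* The stage divides $L_J(x)$ by at least $\max\{1,\hat L_J/R^l\}$, so the new load is at most $2R^l$. Loads of longer terms do not increase. This proves the first half of (4).

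For the second half, choose $J$ with the largest $\hat L_J$ among the terms with $k-l$ literals that are true at $x$. If $\hat L_J\le R^l$, no true term changes its weight. Otherwise each true term has its weight divided by at most $\hat L_J/R^l$. The true terms containing $J$ had total weight $L_J(x)\ge\hat L_J/2$, so they retain at least $R^l/2\ge1$. This proves (4).

Loads at $x$ always lie in $[0,M]$. Taking expectations in (4) with $l=k$ gives (3). $\square$

**Proof of Theorem 6.** Use Lemma 9 with $\nu'=\nu$. The hypotheses of Lemma 7 hold with $\beta=0$, $W=12R^k$ and $\eta=\varepsilon/(120R^k)$. $\square$

### 4.2. Unknown attribute rate

**Theorem 10.** *With unknown attribute rate, $k$DNF can be learned by $k$DNF in polynomial time while tolerating a rate*
$$\eta=\Omega\big(\varepsilon^k\,n^{-k(k+1)/2}(\log n)^{-k(k-1)/2}\big).$$

We first determine what happens to the scores when the rate is overestimated.

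**Lemma 11.** *Suppose the true rate is $\nu$, but the scores of Lemma 9 are computed for $\nu'=\nu+\zeta(1-2\nu)\le\nu_b$, where $0\le\zeta\le1/(20n)$. Put $u=\zeta/(1-\zeta)$. If exactly $j$ literals of $T$ are false at $x$, then $0\le(-1)^jz_T(x)\le12u^j$. Furthermore,*
$$h_V(x)-48nuR^{k-1}\le\sum_{T\in V}z_T(x)\le36R^k.$$

**Proof.** Let $x^I$ denote $x$ with the bits in $I$ flipped. Averaging $z_T$ over a $\zeta$-noisy copy of $x$ gives $4T(x)\bar w_T(x)$. Inverting this average one coordinate at a time yields
$$z_T(x)=4\omega\sum_{I}(-u)^{|I|}\,T(x^I)\,\bar w_T(x^I),\qquad\omega=(1-u)^{-n}\in[1,2]. \tag{5}$$
Since $\nu'\ge1/4$, flipping one bit of $x$ changes the probability of any $\nu'$-noisy copy by a factor of at most 3. Thus $\bar w_T(x^I)\le3^{|I|}\bar w_T(x)$. Also,
$$\sum_{I\ne\emptyset}(3u)^{|I|}=(1+3u)^n-1\le\tfrac12 .$$

Let $x'$ be $x$ with the $j$ false literals of $T$ corrected. The sum in (5) equals $(-u)^j\sum_I(-u)^{|I|}\bar w_T((x')^I)$, where $I$ now avoids the variables of $T$. The last sum lies between $\frac12\bar w_T(x')$ and $\frac32\bar w_T(x')$. This proves the first claim.

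Let $F(x)=\sum_{T\in V}T(x)\bar w_T(x)$. A term true at $x^I$ either is true at $x$ or contains one of the $|I|$ literals that the flips made true. So (3) gives
$$F(x^I)\le3^{|I|}F(x)+3|I|R^{k-1}.$$
Sum (5) over $T$ and use $\sum_I|I|u^{|I|}\le2nu$. We get
$$\sum_Tz_T(x)\ge4\omega\big(F(x)/2-6nuR^{k-1}\big)\ge h_V(x)-48nuR^{k-1}.$$
The upper bound follows from (5), $F\le3R^k$ and $(1+u)^n\le3/2$. $\square$

**Proof of Theorem 10.** Let $\eta=(a\varepsilon/(nR^{k-1}))^k$ for a small constant $a$. We estimate $\nu$ by the largest rate that gives no term a noticeably negative frequency. This extends the estimate used for monomials in [9].

Draw a sample. Let $Q$ be the average, over the calls, of the distribution of $(x,y)$ conditioned on the history. Then $Q$ has marginal $P$ and satisfies (1). For $v\in[0,\nu_b]$ and a $k$-term $T$, let $\hat p_T(v)$ be the sample mean of
$$\mathbf 1[y=0]\;T\Big(\frac{\tilde x-v}{1-2v}\Big),$$
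where $v$ is subtracted from every coordinate. Let $p_T(v)$ be its mean under $Q$ followed by the true attribute noise.

Each $\hat p_T(v)$ is a bounded linear combination of the frequencies of $2^k$ events of the form $\{y=0,\ T'(\tilde x)=1\}$. As in Lemma 7, a polynomial sample therefore ensures, with probability at least $1-\delta/2$, that $|\hat p_T(v)-p_T(v)|\le\eta$ for all $T$ and $v$, and that the frequency of label 0 is within $2\eta$ of $q$.

If either label has frequency at most $\varepsilon/2$, output the other label as a constant hypothesis. Otherwise $\varepsilon/4\le q<1$, and in particular the target has a term.

Let $\hat\nu$ be the largest multiple of $\eta$ in $[0,\nu_b]$ such that $\hat p_T(\hat\nu)\ge-\eta$ for every $T$. For $v\le\nu$ we have removed only part of the noise, so $p_T(v)$ is a probability. Hence $\hat\nu>\nu-\eta$.

Suppose $\hat\nu=\nu+\gamma(1-2\nu)$ with $\gamma>0$, and let $T$ be a term of the target. Then
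$$\eta\ge Q(y=0,\ T(x)=1)=p_T(\nu)=\sum_{T'}\gamma^{j(T')}(1-\gamma)^{k-j(T')}p_{T'}(\hat\nu).$$
Here $T'$ ranges over the $2^k$ terms on the variables of $T$, and $j(T')$ counts the literals in which $T'$ differs from $T$. The coefficients sum to 1, and each is at least $\gamma^k$. The numbers $p_{T'}(\hat\nu)+2\eta$ are nonnegative, and their sum is at least $Q(y=0)\ge q/2$. Therefore $\gamma^kq/2\le3\eta$.

Run Eliminate with confidence $\delta/2$, using the scores for $\nu'=\min(\hat\nu+\eta,\nu_b)\ge\nu$. In the notation of Lemma 11,
$$\zeta=O\big((\eta/q)^{1/k}\big)=O\Big(\frac{a\,\varepsilon\,q^{-1/k}}{nR^{k-1}}\Big).$$
Since $q\ge\varepsilon/4$, this is at most $1/(20n)$ for small $a$. It remains to check the hypotheses of Lemma 7, again for small $a$.

For (a), we have $z_T(x)\ge0$ when $T(x)=1$. When $T(x)=0$, we have $\eta z_T(x)\ge-12u\eta\ge-\tau$. A positive value then requires at least two false literals, so $k\ge2$, and
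$$z_T(x)\le12u^2=O(a^2\varepsilon/n^{k+1})\le\tau.$$

For (b), take $\beta=48nuR^{k-1}=O(a\varepsilon/q)$ and $W=36R^k$. Since $\eta\le q$, we have $(q+\eta)\beta\le\varepsilon/10$. Since $R=O(n)$, we have $\eta W=O(a\varepsilon)\le\varepsilon/10$. $\square$

**Remark.** Lemmas 7 and 11 show that Theorem 6 needs $\nu$ only to within $a\varepsilon/(nR^{k-1})$. The two rates in the proof of Theorem 5 differ by $O(\varepsilon(d^3/n)^{(k+1)/2})$. So, up to logarithmic factors, the entire drop in tolerance occurs when the uncertainty in $\nu$ passes $\varepsilon n^{-(k+1)/2}$.

### 4.3. Monomials

For $k=1$, a different score shows that the exponent in Theorem 3 is correct up to a constant factor.

**Theorem 12.** *With known attribute rate, monomials can be learned while tolerating any rate $0<\eta\le\varepsilon/100$, in time*
$$\mathrm{poly}(n,1/\varepsilon,1/\delta)\cdot\exp\big(O((n\eta^2/\varepsilon^2)^{1/3})\big).$$

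**Proof.** We learn 1DNF. For $t\ge0$ let
$$\phi(t)=\frac{\cosh1-\cos\sqrt t}{(\cosh1-1)(1+t)}=\int_0^1\cos(v\sqrt t)\,\frac{\sinh(1-v)}{\cosh1-1}\,dv,$$
where the identity follows by integrating by parts twice. The first form gives $1/(1+t)\le\phi(t)\le5/(1+t)$.

For $j\ge1$, comparison of power series shows that the $j$th derivative of $\cos\sqrt t$ is
$$(-1)^j\frac{j!}{(2j)!}\,\mathbb E\cos(\xi\sqrt t),$$
where $\xi$ has density proportional to $(1-\xi^2)^{j-1}$ on $[-1,1]$. The second form of $\phi$ is an average over $v\in[0,1]$, so $|\phi^{(j)}(t)|\le1/j!$ for all $j\ge0$ and $t\ge0$.

Put $r=\varepsilon/(100\eta)\ge1$, and let $N(x)$ count the literals of $V$ that are true at $x$. For $\ell\in V$, let $g_\ell$ be the multilinear polynomial in the other $n-1$ variables that equals $\phi(N(x)/r)$ on the instances with $\ell(x)=1$. Use the score
$$Z_\ell=2\,\ell(\hat x)\,g_\ell(\hat x),\qquad\hat x=(\tilde x-\nu)/(1-2\nu).$$
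Since $N$ is a sum of functions of single variables, dynamic programming over its value computes $Z_\ell$ in polynomial time, with negligible rounding error.

By multilinearity, $z_\ell(x)=2\ell(x)\phi(N(x)/r)$. These numbers sum to $2N(x)\phi(N(x)/r)$, which lies between $h_V(x)$ and $10r$. Thus (a) and (b) of Lemma 7 hold with $\beta=0$ and $W=10r$.

To bound the second moment, expand $g_\ell(\hat x)$ in the independent variables $\hat x_i-x_i$, which have mean zero and variance $\sigma^2$. A coefficient of degree $j$ is a $j$-fold difference of $\phi$ on $[0,\infty)$, with steps of size at most $1/r$. It is therefore at most $r^{-j}/j!$ in absolute value. Hence
$$\mathbb E\,g_\ell(\hat x)^2\le\sum_{j\ge0}\frac{(\sigma^2n/r^2)^j}{(j!)^3}\le\exp\big(3(\sigma^2n/r^2)^{1/3}\big).$$
The factor $\ell(\hat x)$ is bounded, so Lemma 7 completes the proof. $\square$

Combining Theorems 6, 10 and 12 with Theorems 3 and 5, applied with $d/\log n$ growing slowly, gives the rates stated in the introduction.

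**Corollary 13.** *Let $\delta=1/4$ and $n^{-O(1)}\le\varepsilon\le a$, with $a$ as in Section 3. Up to powers of $\log n$, the largest rate of malicious misclassification at which $k$DNF can be learned from polynomially many examples is $\varepsilon n^{-k/2}$ if the attribute rate is known, and $\varepsilon^kn^{-k(k+1)/2}$ if it is unknown. With known attribute rate, monomials can be learned from polynomially many examples if and only if $\eta=O(\varepsilon(\log n)^{3/2}/\sqrt n)$. The same statements hold for learning in polynomial time.*
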